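\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\T{{\mathcal T}}
\def\ep{\varepsilon}
\def\dv{\operatorname{div}}

\begin{document}

\title[Optimal energy bounds]{OPTIMAL ENERGY BOUNDS FOR \\ KANTOROVICH TRANSPORT COSTS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every convex cost function vanishing only at the origin, the best bound on the
transport cost in terms of the dual Sobolev norm is identified with the value of a Hardy-type
problem on the half-axis. This gives a sharp form of the energy estimate of Bobkov and G\"otze,
valid for all probability measures. It also shows that such estimates exist precisely under the
$\Delta_2$-condition at infinity.
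\end{abstract}

\maketitle

\section{{\bf Introduction}}

\noindent
Given Borel probability measures $\mu$ and $\nu$ on $\R^n$ and a lower semi-continuous
function $K:\R^n \to [0,\infty)$, consider the transport cost
$$
\T_K(\mu,\nu) = \inf_{\pi \in \Pi(\mu,\nu)} \iint K(y-x)\,d\pi(x,y),
$$
where $\Pi(\mu,\nu)$ consists of the joint laws under which $x$ has distribution $\mu$ and
$y$ has distribution $\nu$. The choice $K(x) = |x|^p$ gives the $p$-th power of the Kantorovich
distance $W_p$. An energy bound controls this cost by a norm of the
difference $\nu-\mu$. The model example is
\begin{equation}\label{ledoux}
W_p(\mu,\nu) \leq p\,\|\nu-\mu\|_{H^{-1,p}(\mu)},
\end{equation}
where the norm is dual to $\|\nabla f\|_{L^q(\mu)}$, $q = p/(p-1)$. For $p=2$ it was obtained by
Peyre \cite{P} and, on the line, by Jourdain \cite{J}. The general case is due to Ledoux \cite{L};
see \cite{B-C} for a recent variant.

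Bobkov and G\"otze \cite{B-G} extended \eqref{ledoux} to convex costs. Throughout,
$L:\R^n \to [0,\infty)$ is a convex function which vanishes at the origin and only there, and
$L^*$ is its Legendre transform, possibly taking infinite values. Put
$$
\|\nu-\mu\|_{H^{-1,L}(\mu)} = \sup\Big\{\int f\,d(\nu-\mu): \ f \in C_c^\infty(\R^n), \
\int L^*(\nabla f)\,d\mu \leq 1\Big\}.
$$
Finiteness of the convex function
$$
\Phi_L(r) = \sup_{x \neq 0}\, \frac{L(rx)}{L(x)}, \quad r \geq 0,
$$
is called the two-sided $\Delta_2$-condition. Under it, one writes $p_\pm = \Phi_L'(1\pm)$, so that
$1 \leq p_- \leq p_+$.

\begin{theorem}[\cite{B-G}, Theorems 1.2--1.3]\label{thBG}
Let $L$ grow super-linearly and satisfy the two-sided $\Delta_2$-condition, and let $L(y-x)$
be $\mu \otimes \nu$-integrable. If $\mu$ has a density and $\nu \ll \mu$, then
\begin{equation}\label{BG}
\T_L(\mu,\nu) \leq A\,\Phi_L\big(\|\nu-\mu\|_{H^{-1,L}(\mu)}\big)
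\end{equation}
with $A = \Phi_L(p_+)$. If $p_->1$, the two absolute continuity assumptions may be dropped, with
$A = \Phi_L(p_+)\,\Phi_L(1/\gamma)$. Here $\gamma \in (0,1]$ depends on $p_\pm$ and
equals $1$ only for homogeneous $L$.
\end{theorem}

For costs which are not even, the orientation $y-x$ matters. It is the one that
corresponds to the dual formula (3.2) in \cite{B-G}, on which this theorem rests.

Our purpose is to find the best bound of this kind, that is, the function
$$
\Theta_{K,L}(c) = \sup\big\{\T_K(\mu,\nu): \ \|\nu-\mu\|_{H^{-1,L}(\mu)} \leq c\big\}, \quad c>0,
$$
and especially $\Theta_L = \Theta_{L,L}$. We begin with explicit estimates. They require no
absolute continuity, no integrability, and no super-linear growth.

\begin{theorem}\label{thA}
Let $L$ satisfy the two-sided $\Delta_2$-condition and let $c>0$. For all probability measures
$\mu,\nu$ on $\R^n$ with $\|\nu-\mu\|_{H^{-1,L}(\mu)} \leq c$,
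\begin{equation}\label{main}
\T_L(\mu,\nu) \leq \frac{1}{p_+-1}\,\Phi_L\big((p_+-1)\,c\big),
\end{equation}
where the right-hand side is read as $c$ when $p_+=1$. If $p_->1$ and $(p_+-1)\,c \leq 1$, then also
\begin{equation}\label{small}
\T_L(\mu,\nu) \leq \Big(\frac{p_--1}{1-(p_+-p_-)\,c}\Big)^{p_--1} c^{\,p_-}.
\end{equation}
Conversely, suppose that $L$ has index $p$ along some ray, meaning that for some $x_0 \neq 0$,
$L(rsx_0)/L(sx_0) \to r^p$ as $s \to \infty$, for all $r>0$. Then, with $0^0=1$,
\begin{equation}\label{lower}
\Theta_L(c) \geq (p-1)^{p-1} c^{\,p}, \quad c>0.
\end{equation}
\end{theorem}

Since $\Phi_L$ is convex and sub-multiplicative, \eqref{main} implies \eqref{BG} for all measures with
$$
A = \frac{\Phi_L(p_+-1)}{p_+-1} \leq \frac{\Phi_L(p_+)}{p_+} \qquad (p_+>1).
$$
The lower bound \eqref{lower} shows that the estimates are sharp in the following cases.

\vskip1mm
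$a)$ If $L$ is positive homogeneous of order $p$, then $\Theta_L(c) = (p-1)^{p-1}c^{\,p}$ for all $c$,
whereas \eqref{BG} gives $p^p c^{\,p}$. For $L(x)=|x|^p$, the $H^{-1,L}$-norm is
$p^{1/p}q^{1/q}$ times the $H^{-1,p}$-norm, and \eqref{main} turns exactly into \eqref{ledoux}.

$b)$ If $L$ has index $p_+>1$ along some ray, the right-hand side of \eqref{main} equals $\Theta_L(c)$
for every $c \geq 1/(p_+-1)$. For $L(x) = |x|^2+|x|^4$, the best constant in \eqref{BG}
is therefore $27$, in place of $256$.

$c)$ If $L$ has index $p_->1$ along some ray, the right-hand side of \eqref{small} is asymptotic to
$\Theta_L(c)$ as $c \to 0$.

\vskip1mm
In general, $\Phi_L$ need not even have the order of magnitude of $\Theta_L$. The correct order is
given by the smaller function
$$
\Lambda_L(r) = \sup_{L(x) \geq 1} \frac{L(rx)}{L(x)}, \quad r \geq 0.
$$
Note that $\Lambda_L(2)<\infty$ is the classical $\Delta_2$-condition at infinity.

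\begin{theorem}\label{thB}
If $\Lambda_L(2)<\infty$, then $\Lambda_L$ is finite and, with $p_\infty = \Lambda_L'(1+)$,
\begin{equation}\label{order}
e^{-2}\,\Lambda_L(c) \leq \Theta_L(c) \leq 2\Lambda_L(2p_\infty)\,\Lambda_L(c), \quad c>0.
\end{equation}
If $\Lambda_L(2)=\infty$, then for every $c>0$ there are $\mu,\nu$ such that
$\|\nu-\mu\|_{H^{-1,L}(\mu)} \leq c$ and $\T_L(\mu,\nu)=\infty$.
\end{theorem}

For instance, let $L(x) = (1+|x|^2)^{a/2}-1$ with $1<a<2$. Then $\Phi_L(c) = \max(c^a,c^2)$, while
$c^a \leq \Lambda_L(c) \leq 2c^a$, so \eqref{order} lowers the exponent in \eqref{BG} for large $c$.
The theorem also covers costs such as $|x|^2e^{-1/|x|}$, for which the two-sided condition fails.

Both theorems come from an exact formula. By a curve we mean a $C^1$-smooth map
$h:[0,\infty) \to \R^n$ with $h(0)=0$. Let $\tau$ be a standard exponential random variable.
A random curve is a process, independent of $\tau$, whose paths are curves. For a random vector
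$\xi$ in $\R^n$, put
\begin{equation}\label{amemiya}
|\xi|_L = \inf_{k>0}\, \frac{1+\E L(k\xi)}{k}.
\end{equation}

\begin{theorem}\label{thC}
For every $L$ as above, every lower semi-continuous $K \geq 0$, and every $c>0$,
\begin{equation}\label{exact}
\Theta_{K,L}(c) = \sup\big\{\E K(h(\tau)): \ |h'(\tau)|_L \leq c\big\},
\end{equation}
where $h$ runs over random curves. It suffices to use random choices between two fixed curves.
The supremum defining $\Theta_{K,L}(c)$ is unchanged if one requires that $\nu=\delta_0$,
or instead that $\mu$ and $\nu$ have smooth positive densities.
\end{theorem}

The cost $K$ need not be convex here. We do not have a closed form for \eqref{exact} in
general. When $K$ and $L$ are non-decreasing functions of a norm, it reduces to
a problem about one scalar function, and the resulting bound holds on every complete
separable metric space.

The proofs in \cite{L,B-G} use infimum-convolutions. We show instead that, after smoothing, $\mu$
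is obtained from $\nu$ by running an autonomous flow for the random time $\tau$.
Sections 2--3 contain the necessary facts about Young functions and Orlicz pseudo-norms. The
flow is constructed in Sections 4--5, and the Hardy-type inequalities to which it leads
are derived in Section 6. Section 7 deals with radial costs and metric spaces.
The proofs of Theorems \ref{thA}--\ref{thC} are finished in Section 8.

\section{{\bf Two Young Functions Associated with the Cost}}

\noindent
We write $\nabla L(x)$ for the subgradient of $L$ at $x$ with the smallest Euclidean norm. This map
is Borel measurable and locally bounded, and
\begin{equation}\label{fenchel}
L(x) + L^*(\nabla L(x)) = \langle x,\nabla L(x)\rangle.
\end{equation}
With $\beta = \min_{|x|=1} L(x)>0$, convexity gives $L(x) \geq \beta(|x|-1)$. Hence $L^* \leq \beta$
on the ball of radius $\beta$. Since $L^*$ is convex and $L^*(0)=0$, it follows that
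\begin{equation}\label{nearzero}
0 \leq L^*(y) \leq |y| \quad {\rm for} \ |y| \leq \beta.
\end{equation}
From now on, $\Phi=\Phi_L$ and $\Lambda = \Lambda_L$. Parts $a)$ and $b)$ below are contained in
\cite[Section 7]{B-G}.

\begin{proposition}\label{pPhi}
Under the two-sided $\Delta_2$-condition, for all $x,y \in \R^n$ and $r>0$,

$a)$ \ $L^*(\nabla L(x)) \leq (p_+-1)\,L(x)$;

$b)$ \ $\Phi(r) \leq r^{p_-}$ if $r \leq 1$, and $\Phi(r) \leq r^{p_+}$ if $r \geq 1$;

$c)$ \ $L^*\big(ry/\Phi(r)\big) \leq L^*(y)/\Phi(r)$.
\end{proposition}

\begin{proof}
We have
\begin{equation}\label{subgr}
(r-1)\,\langle x,\nabla L(x)\rangle \leq L(rx)-L(x) \leq (\Phi(r)-1)\,L(x).
\end{equation}
Letting $r \to 1$ from both sides, we get $p_-L(x) \leq \langle x,\nabla L(x)\rangle \leq p_+L(x)$.
By \eqref{fenchel}, this gives $a)$. It also shows that, for $x \neq 0$, the derivative of
$s \mapsto \log L(e^sx)$ lies in $[p_-,p_+]$ a.e., which gives $b)$. Finally,
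$$
L^*(y) = \sup_x\,[\langle rx,y\rangle - L(rx)] \geq \sup_x\,[\langle rx,y\rangle - \Phi(r)L(x)]
= \Phi(r)\,L^*\big(ry/\Phi(r)\big). \qedhere
$$
\end{proof}

\begin{proposition}\label{pLambda}
If $\Lambda(2)<\infty$, then $\Lambda$ is finite, convex and non-decreasing, with $\Lambda(1)=1$ and
$p_\infty \geq 1$. Moreover, for all $x \in \R^n$ and $r>0$,

$a)$ \ $\Lambda(rs) \leq \Lambda(r)\Lambda(s)$ for $s \geq 1$;

$b)$ \ $L(rx) \leq \Lambda(r)\max(1,L(x))$;

$c)$ \ $L^*(\nabla L(x)) \leq (p_\infty-1)\max(1,L(x))$.
\end{proposition}

\begin{proof}
The set $\{L \geq 1\}$ is stable under multiplication by $s \geq 1$. This gives $a)$ and hence
the finiteness of $\Lambda$. Its other stated properties follow from the convexity of $L$.

If $L(x) \geq 1$, then $b)$ holds by definition, and $c)$ follows from \eqref{subgr} with $\Lambda$ in
place of $\Phi$. Both claims are trivial for $x=0$. If $0<L(x)<1$, take $s>1$ with $L(sx)=1$.
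Then $L(rx) \leq L(rsx) \leq \Lambda(r)$. Put $y = \nabla L(x)$ and $z = \nabla L(sx)$.
By the monotonicity of subgradients, $\langle x,y\rangle \leq \langle x,z\rangle$, so
$$
L^*(y) = \langle x,y\rangle - L(x) \leq \langle x,z\rangle - L(x) \leq L^*(z) \leq p_\infty-1. \qedhere
$$
\end{proof}

\section{{\bf Orlicz Pseudo-Norms of Random Vectors}}

\noindent
The functional \eqref{amemiya} is positive homogeneous, and it does not increase when $\xi$ is
multiplied by an indicator. If it is finite, $\xi$ is integrable. In the scalar case,
\eqref{amemiya} is Amemiya's formula for the Orlicz norm (cf. \cite{H-M}). We need the following vector
version, in which $L^*$ may be infinite.

\begin{proposition}\label{pOrl}
For any integrable random vector $\xi$,
\begin{equation}\label{dual}
|\xi|_L = \sup\big\{\E\langle\xi,\eta\rangle: \ \eta \ {\rm bounded}, \ \E L^*(\eta) \leq 1\big\}.
\end{equation}
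In particular, $|\cdot|_L$ is subadditive.
\end{proposition}

\begin{proof}
For $s \geq 0$, let $F(s)$ be the above supremum under the constraint $\E L^*(\eta) \leq s$.
Young's inequality $k\langle\xi,\eta\rangle \leq L(k\xi)+L^*(\eta)$ gives $F(1) \leq |\xi|_L$.

Now let $F(1)<c<\infty$. The function $F$ is non-negative, non-decreasing and concave. Hence it is finite,
and $F(s) \leq F(1)+\lambda(s-1)$ for some $\lambda \geq 0$ and all $s \geq 0$. Define $k>0$ by
$1/k = \lambda+c-F(1)$. Then $F(s) \leq c+(s-1)/k$ for all $s \geq 0$, so that
$$
\E\,[\langle k\xi,\eta\rangle - L^*(\eta)] \leq kc-1
$$
for all bounded $\eta$. Choose $\eta = \nabla L(k\xi)\,1_{\{|\xi| \leq R\}}$, apply \eqref{fenchel},
and let $R \to \infty$. We get $\E L(k\xi) \leq kc-1$, and so $|\xi|_L \leq c$.
\end{proof}

\section{{\bf Dual Sobolev Norms and Gaussian Smoothing}}

\noindent
Let $\kappa_\ep$ be the density of the normal law $N(0,\ep^2 I_n)$. The convolutions
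$\mu_\ep$ and $\nu_\ep$ of $\mu$ and $\nu$ with this law have smooth positive densities, which we call
$\rho$ and $\sigma$. For every lower semi-continuous $K \geq 0$,
\begin{equation}\label{lsc}
\T_K(\mu,\nu) \leq \liminf_{\ep \to 0}\, \T_K(\mu_\ep,\nu_\ep).
\end{equation}
Indeed, couplings of $\mu_\ep$ and $\nu_\ep$ are tight as $\ep \to 0$, their weak limits belong to
$\Pi(\mu,\nu)$, and the integral of $K(y-x)$ is weakly lower semi-continuous.

The next statement turns the dual norm into a vector field. Smoothing a measure together with its
flux is a standard device for continuity equations, cf. \cite[Chapter 8]{A-G-S}.

\begin{proposition}\label{pField}
Let $\|\nu-\mu\|_{H^{-1,L}(\mu)} \leq c$ and $\ep>0$. There is a $C^\infty$-smooth map
$v:\R^n \to \R^n$ such that
\begin{equation}\label{resolvent}
\sigma = \rho - \dv(\rho v)
\end{equation}
and $|v(X)|_L \leq c$ for $X$ with law $\mu_\ep$. Consequently,
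$\|\nu_\ep-\mu_\ep\|_{H^{-1,L}(\mu_\ep)} \leq c$.
\end{proposition}

\begin{proof}
Let $C_0$ be the space of continuous maps $u:\R^n \to \R^n$ vanishing at infinity. The set
$\{u \in C_0: \int L^*(u)\,d\mu \leq 1\}$ is convex and, by \eqref{nearzero}, contains a ball about zero.
Its Minkowski functional $N$ is therefore sublinear, and $N(u) \leq C\sup|u|$.

A compactly supported function is determined by its gradient. Hence
$\ell(\nabla f) = \int f\,d(\nu-\mu)$, $f \in C_c^\infty$, defines a linear functional on a subspace of
$C_0$, and $\ell \leq cN$ there. By the Hahn--Banach theorem, $\ell$ extends to $C_0$ with
$\ell \leq cN$. The extension is continuous, so $\ell(u) = \int\langle u,dm\rangle$ for a finite
$\R^n$-valued measure $m$. Thus $\nu-\mu = -\dv m$ in the sense of distributions. Convolving
with $\kappa_\ep$, we obtain \eqref{resolvent} with the smooth, $\mu_\ep$-integrable field
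$v = (m*\kappa_\ep)/\rho$.

Let $u$ be a bounded Borel map with compact support such that $\int L^*(u)\,d\mu_\ep \leq 1$. Then
$u*\kappa_\ep \in C_0$, and $\int L^*(u*\kappa_\ep)\,d\mu \leq 1$ by Jensen's inequality. Hence
$$
\int\langle u,v\rangle\,d\mu_\ep = \ell(u*\kappa_\ep) \leq c.
$$
The restriction on the support is removed by considering $u\,1_{\{|x| \leq R\}}$ with $R \to \infty$.
Proposition \ref{pOrl}, applied on $(\R^n,\mu_\ep)$, gives $|v(X)|_L \leq c$.
The last claim follows by taking $u=\nabla f$ and using \eqref{resolvent}.
\end{proof}

In particular, the factor $1/\gamma$ in \cite[Proposition 11.2]{B-G} is not needed for Gaussian smoothing.

\section{{\bf Flows Stopped at an Exponential Time}}

\noindent
Equation \eqref{resolvent} is the resolvent equation for the flow of $-v$. The following statement
is a smooth deterministic analogue of the description of discounted occupation measures in control
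theory \cite{B-B,K-S}. We give a direct proof, which needs no growth condition on $v$.

\begin{proposition}\label{pFlow}
Let smooth probability densities $\rho,\sigma$ and a smooth field $v$ satisfy \eqref{resolvent} and
$\int|v|\rho\,dx<\infty$. Let $Y$ have density $\sigma$ and be independent of $\tau$. Then the solution of
$$
X_t' = -v(X_t), \quad X_0 = Y,
$$
exists almost surely for all $t \geq 0$, and $X_\tau$ has density $\rho$.
\end{proposition}

\begin{proof}
Let $S_ty$, $-\zeta_-(y)<t<\zeta_+(y)$, be the maximal solution starting at $y$. For $t>0$, $S_t$ is a
diffeomorphism of $\{\zeta_+>t\}$ onto $\{\zeta_->t\}$. Its inverse $S_{-t}$ has Jacobian determinant
$j_t>0$, and $\partial_t j_t(x) = (\dv v)(S_{-t}x)\,j_t(x)$ by Liouville's formula.
Together with \eqref{resolvent}, this gives
\begin{equation}\label{liouville}
\partial_t\big[e^{-t}\rho(S_{-t}x)\,j_t(x)\big] = -e^{-t}\sigma(S_{-t}x)\,j_t(x).
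\end{equation}
Consider the measure
$$
\lambda(B) = \int\!\int_0^{\zeta_+(y)} e^{-t}\,1_B(S_ty)\,dt\ \sigma(y)\,dy.
$$
After the change of variables $x=S_ty$, we see from \eqref{liouville} that it has density
$$
\int_0^{\zeta_-(x)} e^{-t}\sigma(S_{-t}x)\,j_t(x)\,dt \leq \rho(x).
$$
Therefore $\int|v|\,d\lambda<\infty$, so that $\int_0^{\zeta_+(Y)} e^{-t}|v(S_tY)|\,dt<\infty$ almost surely.
If $\zeta_+(Y)$ were finite, the trajectory would have finite length and would stay in a compact
set, contradicting maximality. Thus $\zeta_+(Y)=\infty$ a.s., and $\lambda$ is the law of $X_\tau$.
A probability density which is bounded by $\rho$ coincides with $\rho$ almost everywhere.
\end{proof}

For a measurable process $g$ which is independent of $\tau$ and satisfies $\E|g(\tau)|<\infty$,
Fubini's theorem gives
\begin{equation}\label{parts}
\E\int_0^\tau g(t)\,dt = \int_0^\infty e^{-t}\,\E g(t)\,dt = \E g(\tau).
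\end{equation}

\begin{proposition}\label{pExact}
The identity \eqref{exact} holds. Moreover, let $h$ be a random curve with $|h'(\tau)|_L \leq c$,
and let $\mu$ be the law of $-h(\tau)$. Then
\begin{equation}\label{dirac}
\|\delta_0-\mu\|_{H^{-1,L}(\mu)} \leq c, \qquad \T_K(\mu,\delta_0) = \E K(h(\tau)).
\end{equation}
\end{proposition}

\begin{proof}
The equality in \eqref{dirac} holds because there is only one coupling. If $f \in C_c^\infty$ and
$\int L^*(\nabla f)\,d\mu \leq 1$, then by \eqref{parts} and \eqref{dual},
$$
f(0) - \int f\,d\mu = \E\int_0^\tau\langle\nabla f(-h(t)),h'(t)\rangle\,dt
= \E\,\langle\nabla f(-h(\tau)),h'(\tau)\rangle \leq c.
$$
This proves \eqref{dirac}, and with it the inequality ``$\geq$'' in \eqref{exact}.

Now let $\mu,\nu$ be arbitrary, with $\|\nu-\mu\|_{H^{-1,L}(\mu)} \leq c$. Take $v$ from
Proposition \ref{pField} and $X_t$ from Proposition \ref{pFlow}, and put $h(t) = Y-X_t$.
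Then $h'(\tau) = v(X_\tau)$, and the pair $(X_\tau,Y)$ couples $\mu_\ep$ and $\nu_\ep$. Hence
$$
|h'(\tau)|_L \leq c, \qquad \T_K(\mu_\ep,\nu_\ep) \leq \E K(h(\tau)).
$$
In view of \eqref{lsc}, the inequality ``$\leq$'' follows.
\end{proof}

\begin{proposition}\label{pTwo}
The supremum in \eqref{exact} may be restricted to random curves which take at most two values and
satisfy $|h'(\tau)|_L<c$.
\end{proposition}

\begin{proof}
Let $|h'(\tau)|_L \leq c$ and $\E K(h(\tau))>a$. By Fatou's lemma, the second inequality survives
when $h$ is multiplied by a number smaller than and close to 1. We may therefore assume that, for some
$k>0$ and some truncation $K_R = \min(K,R)$,
\begin{equation}\label{twoconstr}
\E K_R(h(\tau))>a, \qquad \E L(kh'(\tau))<kc-1.
\end{equation}
For a fixed curve $g$, put $P(g) = \big(\E K_R(g(\tau)),\,\E L(kg'(\tau))\big)$. Then $P(h)$ is an
integrable random point in the plane, so its mean belongs to the convex hull of its finite values.
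By Carath\'eodory's theorem, the mean lies in a possibly degenerate triangle with vertices $P(g_1)$,
$P(g_2)$, $P(g_3)$. Decrease its second coordinate until a side of the triangle is reached. The resulting
point corresponds to a random choice between two of the $g_i$, and this choice satisfies \eqref{twoconstr}.
\end{proof}

\section{{\bf Hardy-Type Inequalities for Random Curves}}

\noindent
In this section $h$ is a random curve with $|h'(\tau)|_L \leq c$, and we estimate $\E L(h(\tau))$.
The starting point is integration by parts followed by Young's inequality. This is the classical route to
convex function inequalities of Hardy and Poincar\'e type \cite{G,B-H}. To obtain \eqref{small}, we apply
it to all dilations of $L$ and integrate the resulting differential inequality.

Let $t_R$ be the first time at which $|h(t)|=R$, possibly infinite, and put
$$
h_R(t) = h(\min(t,t_R)), \qquad Z = h_R(\tau), \qquad \xi = h'(\tau)\,1_{\{\tau<t_R\}}.
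$$
Then $Z$ is bounded, $|\xi|_L \leq c$, and $Z \to h(\tau)$ as $R \to \infty$. By Fatou's lemma, it is
enough to bound $\E L(Z)$. We may assume that $Z$ is not a.s. zero. For $t>0$, define
$$
J(t) = t\,\E L(Z/t)>0, \qquad D(t) = \E L^*(\nabla L(Z/t)).
$$

\begin{proposition}\label{pJ}
The function $J$ is convex, $J'=-D$ almost everywhere, and
\begin{equation}\label{J1}
J(t) \leq c\,\max(1,D(t)).
\end{equation}
Under the two-sided $\Delta_2$-condition, for every $r>0$,
\begin{equation}\label{J2}
D(t) \leq \Phi(r) \ \Longrightarrow \ J(t) \leq c\,\Phi(r)/r.
\end{equation}
\end{proposition}

\begin{proof}
Put $\eta = \nabla L(Z/t)$, which is a bounded random vector. For $s>0$, we have
$sL(Z/s) \geq \langle Z,\eta\rangle - sL^*(\eta)$, with equality at $s=t$. Hence
$J(s) \geq J(t)-(s-t)D(t)$, which proves the first two claims.

The function $s \mapsto tL(h_R(s)/t)$ is locally Lipschitz. At any $s>0$ where both it and $h_R$ are
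differentiable, its derivative is $\langle\nabla L(h_R(s)/t),h_R'(s)\rangle$. This follows by applying
the subgradient inequality on both sides of $s$. By \eqref{parts},
$$
J(t) = \E\,\langle\xi,\eta\rangle.
$$
According to \eqref{dual}, $J(t) \leq c\lambda$ whenever $\lambda>0$ and $\E L^*(\eta/\lambda) \leq 1$.
By convexity, one may take $\lambda = \max(1,D(t))$. If $D(t) \leq \Phi(r)$, one may take
$\lambda = \Phi(r)/r$, by Proposition \ref{pPhi}\,$c)$.
\end{proof}

\begin{proposition}\label{pHardyA}
Under the two-sided $\Delta_2$-condition, $\E L(h(\tau))$ does not exceed the right-hand side of
\eqref{main}. If $p_->1$ and $(p_+-1)\,c \leq 1$, it does not exceed that of \eqref{small}.
\end{proposition}

\begin{proof}
By Proposition \ref{pPhi}\,$a)$,
\begin{equation}\label{DJ}
D(t) \leq (p_+-1)\,J(t)/t.
\end{equation}
If $p_+=1$, then $D=0$, and $J(1) \leq c$ by \eqref{J1}. If $p_+>1$, choose $r>0$ such that
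$\Phi(r) = (p_+-1)J(1)$. By \eqref{DJ} and \eqref{J2}, $J(1) \leq c\,(p_+-1)J(1)/r$.
Thus $r \leq (p_+-1)\,c$, and
$$
\E L(Z) = J(1) = \frac{\Phi(r)}{p_+-1} \leq \frac{\Phi((p_+-1)\,c)}{p_+-1}.
$$

For the second claim, put $a=p_-$, $t_0 = (p_+-1)\,c \leq 1$, and $u=J/c$. For $t>t_0$,
\eqref{DJ} and \eqref{J1} give $D(t)<u(t) \leq \max(1,D(t))$. Hence
$$
D(t)<u(t) \leq 1 \quad (t>t_0),
$$
and $u(t_0) \leq 1$ by continuity. Fix $t>t_0$. If $0<r \leq 1$ and $\Phi(r) \geq D(t)$, then
\eqref{J2} and Proposition \ref{pPhi}\,$b)$ yield $u(t) \leq \Phi(r)/r \leq \Phi(r)^{1-1/a}$.
Letting $\Phi(r)$ decrease to $D(t)$, we get $D(t) \geq u(t)^{a/(a-1)}$. Since $u'=-D/c$, this means that
$$
\frac{d}{dt}\,u(t)^{-1/(a-1)} \geq \frac{1}{(a-1)\,c} \quad {\rm for \ almost \ all} \ t>t_0.
$$
The function being differentiated is locally Lipschitz. Integration over $[t_0,1]$ gives
$$
u(1)^{-1/(a-1)} \geq 1+\frac{1-t_0}{(a-1)\,c} = \frac{1-(p_+-p_-)\,c}{(p_--1)\,c},
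$$
which is the required bound on $J(1) = c\,u(1)$.
\end{proof}

\begin{proposition}\label{pHardyB}
If $\Lambda(2)<\infty$, then $\E L(h(\tau)) \leq 2\Lambda(2p_\infty)\,\Lambda(c)$.
\end{proposition}

\begin{proof}
Choose $t>0$ such that $\E L(Z/t)=1$. Then $J(t)=t$ and $\E\max(1,L(Z/t)) \leq 2$.
Proposition \ref{pLambda}\,$c)$ gives $D(t) \leq 2(p_\infty-1)$, so $t \leq 2p_\infty c$ by \eqref{J1}.
By parts $b)$ and $a)$ of the same proposition,
$\E L(Z) \leq 2\Lambda(t) \leq 2\Lambda(2p_\infty)\Lambda(c)$.
\end{proof}

\section{{\bf Radial Costs and Metric Spaces}}

\noindent
Let $U,V:[0,\infty) \to [0,\infty)$, where $U$ is non-decreasing and left-continuous, and $V$ is convex and
vanishes exactly at zero. Write $|\cdot|_V$ for the functional \eqref{amemiya} generated by $V(|x|)$ on the
line, and put $V^*(s) = \sup_{r \geq 0}\,(rs-V(r))$. Define
$$
\theta_{U,V}(c) = \sup\Big\{\int_0^\infty U(g(t))\,e^{-t}\,dt: \ |g'(\tau)|_V \leq c\Big\},
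$$
where $g$ runs over non-random, non-decreasing $C^1$-smooth functions with $g(0)=0$.

\begin{proposition}\label{pRadial}
If $K(x) = U(\|x\|)$ and $L(x) = V(\|x\|)$ for a norm $\|\cdot\|$ on $\R^n$, then
$\Theta_{K,L} = \theta_{U,V}$.
\end{proposition}

\begin{proof}
The curves $g(t)x_0$ with $\|x_0\|=1$ show that $\Theta_{K,L} \geq \theta_{U,V}$.
Conversely, let $h=h_I$ be as in Proposition \ref{pTwo}, where the index $I$ equals $i=1,2$ with probability
$\alpha_i$. Put
$$
g_i(t) = \int_0^t\big(\|h_i'(s)\|+\ep\big)\,ds, \qquad W = g_I(\tau) \geq \|h(\tau)\|.
$$
By subadditivity, $|g_I'(\tau)|_V \leq c$ for small $\ep>0$. The variable $g_i(\tau)$ has tail function
$G_i = \exp(-g_i^{-1})$ and the continuous positive density $\varphi_i = G_i/g_i'(g_i^{-1})$ on $[0,\infty)$.
So $W$ has tail function $G = \sum\alpha_iG_i$ and density $\varphi = \sum\alpha_i\varphi_i$, and
$$
\E\,[\,g_I'(\tau)\,|\,W=r\,] = \frac{1}{\varphi(r)}\sum_i\alpha_i\,\varphi_i(r)\,g_i'(g_i^{-1}(r))
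= \frac{G(r)}{\varphi(r)}.
$$
Define $g(t) = G^{-1}(e^{-t})$. Then $g(\tau)$ is distributed as $W$, and $g' = G(g)/\varphi(g)$.
Thus $g'(\tau)$ is distributed as $\E\,[g_I'(\tau)\,|\,W]$, and Jensen's inequality gives
$|g'(\tau)|_V \leq c$. Hence $\E K(h(\tau)) \leq \E U(W) \leq \theta_{U,V}(c)$.
\end{proof}

This bound depends neither on the dimension nor on the norm, and it applies to singular measures.
We can therefore pass to metric spaces by using distance functions as coordinates, a device employed
for superposition principles in \cite{A-T}. For a Lipschitz function $f$ on a metric space $(M,d)$, let
$|\nabla f|(x) = \limsup_{y \to x}|f(y)-f(x)|/d(x,y)$, with the value zero at isolated points.

\begin{proposition}\label{pMetric}
Let $\mu,\nu$ be Borel probability measures on a complete separable metric space $(M,d)$, and let $c>0$.
Suppose that $\int f\,d(\nu-\mu) \leq c$ for all bounded Lipschitz $f$ with $\int V^*(|\nabla f|)\,d\mu \leq 1$.
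Then
$$
\inf_{\pi \in \Pi(\mu,\nu)}\iint U(d(x,y))\,d\pi(x,y) \leq \theta_{U,V}(c).
$$
\end{proposition}

\begin{proof}
Take a dense sequence $(x_i)$ in $M$ and put $F_n(x) = (d(x,x_1),\dots,d(x,x_n))$. The functions
$d_n(x,y) = \|F_n(x)-F_n(y)\|_\infty$ increase to $d(x,y)$. For $L = V(\|\cdot\|_\infty)$ we have
$L^* = V^*(\|\cdot\|_1)$, and
$|\nabla(f \circ F_n)| \leq \|\nabla f(F_n)\|_1$ for $f \in C_c^\infty(\R^n)$. Hence the images $\mu_n,\nu_n$ of
$\mu,\nu$ under $F_n$ satisfy $\|\nu_n-\mu_n\|_{H^{-1,L}(\mu_n)} \leq c$.

Any coupling of $\mu_n$ and $\nu_n$ lifts to a coupling of $\mu$ and $\nu$, by disintegration along $F_n$.
Proposition \ref{pRadial} thus provides $\pi_n \in \Pi(\mu,\nu)$ with
$\int U(d_n)\,d\pi_n \leq \theta_{U,V}(c)+1/n$. Let $\pi$ be a weak limit of a subsequence.
For fixed $m$, the function $U(d_m)$ is lower semi-continuous, and $U(d_m) \leq U(d_n)$ for $n \geq m$.
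So $\int U(d_m)\,d\pi \leq \theta_{U,V}(c)$, and we conclude by monotone convergence.
\end{proof}

Taking $U=V$, we see that the upper bounds in Theorems \ref{thA}--\ref{thB} hold for the cost $V(d(x,y))$
on any such space, with $\Phi$ and $\Lambda$ computed for $V(|x|)$ on the line.

As a non-convex example, let $U = 1_{(r,\infty)}$ and $V(s)=s^p$, where $r>0$ and $p>1$. For
$c = p^{1/p}q^{1/q}\,b$, the constraint on $g$ reads $\E g'(\tau)^p \leq b^p$. By H\"older's inequality,
$$
g(t)^q \leq b^q\,(p-1)\big(e^{t/(p-1)}-1\big).
$$
For each fixed $t$, equality is approached when $g'(s)$ approximates a multiple of
$e^{s/(p-1)}1_{[0,t]}(s)$. Hence $\|\nu-\mu\|_{H^{-1,p}(\mu)} \leq b$ implies
$$
\inf_{\pi \in \Pi(\mu,\nu)}\pi\{|x-y|>r\} \leq \Big(1+\frac{(r/b)^q}{p-1}\Big)^{1-p},
$$
and this is optimal for all $r$ and $b$. For $p=2$, the right-hand side is $b^2/(b^2+r^2)$.

\section{{\bf Proof of Theorems \ref{thA}--\ref{thC}}}

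\begin{proof}[{\bf Proof of Theorem \ref{thC}}]
The formula \eqref{exact} and the reduction to $\nu=\delta_0$ are contained in Proposition \ref{pExact}.
The reduction to two curves is Proposition \ref{pTwo}. By Proposition \ref{pField}, the pair
$(\mu_\ep,\nu_\ep)$ is admissible in the definition of $\Theta_{K,L}(c)$ whenever $(\mu,\nu)$ is.
The claim about smooth positive densities then follows from \eqref{lsc}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thA}}]
The bounds \eqref{main} and \eqref{small} follow from \eqref{exact} and Proposition \ref{pHardyA}.

To prove \eqref{lower}, let $g(0)=0$, and let $g'$ be continuous, non-negative and compactly supported.
For large $s$, let $h_s$ be the curve $sg(t)x_0$ with probability $1/L(sx_0)$, and the zero curve otherwise.
Since $g$ and $g'$ are bounded, dominated convergence gives, for every $k>0$,
$$
\E L(h_s(\tau)) \to \E g(\tau)^p, \qquad \E L(kh_s'(\tau)) \to k^pm \qquad (s \to \infty),
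$$
where $m = \E g'(\tau)^p$. Consequently,
$$
\limsup_{s \to \infty}\,|h_s'(\tau)|_L \leq \inf_{k>0}\frac{1+k^pm}{k}
= \Big(\frac{p^p\,m}{(p-1)^{p-1}}\Big)^{1/p}.
$$
By \eqref{exact}, $\Theta_L(c) \geq \E g(\tau)^p$ as soon as $p^pm<(p-1)^{p-1}c^{\,p}$. Multiplying $g$ by a
constant, we conclude that, for every non-zero $g$ as above,
\begin{equation}\label{ratio}
\Theta_L(c) \geq (p-1)^{p-1}c^{\,p}\ \frac{\E g(\tau)^p}{p^p\,\E g'(\tau)^p}.
\end{equation}
By monotone approximation of $g'$, this extends to $g(t) = e^{\alpha t}-1$ with $0<\alpha<1/p$, the
usual test functions in Hardy's inequality. Put $B = \|e^{\alpha\tau}\|_p = (1-\alpha p)^{-1/p}$. Then
$\|g(\tau)\|_p \geq B-1$ and $\|g'(\tau)\|_p = \alpha B \leq B/p$. So the fraction in \eqref{ratio} is at least
$(1-1/B)^p$, which tends to 1 as $\alpha \uparrow 1/p$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thB}}]
The upper bound in \eqref{order} follows from \eqref{exact} and Proposition \ref{pHardyB}.

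For the remaining claims, let $\xi$ be independent of $\tau$, with $\E L(\xi)=1$. Then $|\xi|_L \leq 2$, so
the random curve $h(t) = ct\xi/2$ satisfies $|h'(\tau)|_L \leq c$. Restricting the expectation to the event
$\{\tau \geq 2r/c\}$, we have
\begin{equation}\label{linear}
\E L(h(\tau)) \geq e^{-2r/c}\,\E L(r\xi), \quad r>0.
\end{equation}

Given $x$ with $L(x) \geq 1$, let $\xi=x$ with probability $1/L(x)$, and $\xi=0$ otherwise. With $r=c$,
\eqref{exact} and \eqref{linear} give $\Theta_L(c) \geq e^{-2}L(cx)/L(x)$. The supremum over $x$ is the lower
bound in \eqref{order}.

Finally, if $\Lambda(2)=\infty$, choose distinct points $x_j$, $j \geq 1$, with $L(x_j) \geq 1$ and
$L(2x_j) \geq 2^jL(x_j)$. Let $\xi=x_j$ with probability $2^{-j}/L(x_j)$, and $\xi=0$ otherwise. Then
$\E L(\xi)=1$ and $\E L(2\xi)=\infty$. By \eqref{linear} with $r=2$, $\E L(h(\tau))=\infty$, and
\eqref{dirac} provides the required pair of measures.
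\end{proof}

\begin{thebibliography}{99}

\bibitem{A-G-S} L. Ambrosio, N. Gigli, G. Savar\'e. Gradient flows in metric spaces and in the space of
probability measures. Second edition, Birkh\"auser, Basel, 2008.

\bibitem{A-T} L. Ambrosio, D. Trevisan. Well-posedness of Lagrangian flows and continuity equations in
metric measure spaces. Anal. PDE 7 (2014), 1179--1234.

\bibitem{B-B} A. G. Bhatt, V. S. Borkar. Occupation measures for controlled Markov processes:
characterization and optimality. Ann. Probab. 24 (1996), 1531--1562.

\bibitem{B-G} S. G. Bobkov, F. G\"otze. Energy bounds for Kantorovich transport distances with convex cost
functions. arXiv:2512.18324 (2025).

\bibitem{B-H} S. G. Bobkov, C. Houdr\'e. Isoperimetric constants for product probability measures.
Ann. Probab. 25 (1997), 184--205.

\bibitem{B-C} B. Borda, J.-C. Cuenin. Smoothing inequalities for transport metrics in compact spaces.
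arXiv:2510.21380 (2025).

\bibitem{G} A. M. Garsia. On a convex function inequality for martingales. Ann. Probab. 1 (1973), 171--174.

\bibitem{H-M} H. Hudzik, L. Maligranda. Amemiya norm equals Orlicz norm in general.
Indag. Math. (N.S.) 11 (2000), 573--585.

\bibitem{J} B. Jourdain. Equivalence of the Poincar\'e inequality with a transport-chi-square inequality in
dimension one. Electron. Commun. Probab. 17 (2012), no. 43, 1--12.

\bibitem{K-S} T. G. Kurtz, R. H. Stockbridge. Existence of Markov controls and characterization of optimal
Markov controls. SIAM J. Control Optim. 36 (1998), 609--653.

\bibitem{L} M. Ledoux. On optimal matching of Gaussian samples. Zap. Nauchn. Sem. POMI 457 (2017), 226--264.

\bibitem{P} R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of
Wasserstein distance. ESAIM Control Optim. Calc. Var. 24 (2018), 1489--1501. Also arXiv:1104.4631.

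\end{thebibliography}

\end{document}
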